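# Sharp delay conditions for a multistep Mann-type extragradient method for systems of hierarchical variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multistep Mann-type extragradient method of Ceng et al. in a real Hilbert space when its operators are evaluated at outdated iterates. We assume that the underlying system of hierarchical variational inequalities is solvable, that the strongly monotone term dominates the viscosity term, and that each iterate is used only finitely often.

Suppose first that the constraint steps are up to date and that the step sizes $\epsilon_n$ vary slowly. We prove strong convergence whenever the delay $d_n$ of the steepest-descent term satisfies $\limsup\epsilon_nd_n^2<D^*$, with an explicit constant $D^*$. No bound is imposed on the delays of the viscosity mappings. For $\epsilon_n=(n+1)^{-s}$, $0<s<1$, and suitable Mann weights, affine examples in $\ell^2$ show that $D^*$ cannot be increased.

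We also find the critical size of a linear correction above which no bound on $d_n$ is needed. With such a correction and a strict inequality on the Mann weights, the constraint steps may be delayed as well, and an explicit step-size rule gives strong convergence. Without delays, we recover the theorem of Ceng et al. with its boundedness and asymptotic regularity hypotheses removed.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the nearest point projection. Three kinds of problems will serve as constraints. The first is the variational inequality problem for $A:C\to H$, which asks for $x\in C$ with
$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
Its solutions form the set $\mathrm{VI}(C,A)$, and Korpelevich's extragradient method [1] is a standard way to compute them. The second is the generalized mixed equilibrium problem of Peng and Yao [2], which asks for $x\in C$ with
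$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.2}$$
Its solution set is $\mathrm{GMEP}(\Theta,\varphi,A)$. The third is the variational inclusion
$$0\in Bx+Rx,\tag{1.3}$$
with solution set $I(B,R)$.

The hybrid steepest-descent method [3] and the viscosity method [4] select a particular point of such a constraint set. Building on Kong et al. [5], Ceng et al. [6] used these methods to solve two variational inequalities simultaneously. We work with the following data, which include theirs.

(i) For $1\le k\le M$, the pair $(\Theta_k,\varphi_k)$ satisfies the conditions of Section 2.2, and $A_k:H\to H$ is $\mu_k$-inverse-strongly monotone. For $1\le i\le N$, $R_i$ is maximal monotone with domain in $C$, and $B_i:C\to H$ is $\eta_i$-inverse-strongly monotone.

(ii) $A:C\to H$ is monotone and $L$-Lipschitzian, $T_1,T_2,\dots:C\to C$ are nonexpansive, and $T:C\to C$ is a $\xi$-strict pseudocontraction.

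(iii) $F:C\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, $V:C\to H$ is a $\rho$-contraction with $\rho\in[0,1)$, $S:C\to H$ is nonexpansive, and $\mu,\gamma>0$.

(iv) The closed convex set
$$\Omega=\bigcap_{n}\operatorname{Fix}(T_n)\cap\bigcap_{k}\mathrm{GMEP}(\Theta_k,\varphi_k,A_k)\cap\bigcap_iI(B_i,R_i)\cap\mathrm{VI}(C,A)\cap\operatorname{Fix}(T)$$
is nonempty.

The system of hierarchical variational inequalities (SHVI) asks for $x^*\in\Omega$ with
$$\langle(\mu F-\gamma V)x^*,x-x^*\rangle\ge0,\qquad\langle(\mu F-\gamma S)x^*,x-x^*\rangle\ge0,\qquad\forall x\in\Omega.\tag{1.4}$$

The algorithm of [6] evaluates its operators afresh in every iteration, so it runs at the pace of its slowest component. We allow old iterates to be used instead. With the resolvents and $W$-mappings recalled in Section 2, put
$$Q_{k,n}=T^{(\Theta_k,\varphi_k)}_{r_{k,n}}(I-r_{k,n}A_k),\qquad Q_{M+i,n}=J_{R_i,\lambda_{i,n}}(I-\lambda_{i,n}B_i),\qquad\tilde A_n=A+\alpha_nI.$$
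Given $x_1\in C$ and a constant $\chi\ge0$, consider
$$\begin{cases}
v_n=Q_{M+N,n}\cdots Q_{1,n}\,x_{\pi_1(n)},\\
y_n=P_C(v_n-\nu_n\tilde A_nv_n),\qquad\tilde y_n=P_C(v_n-\nu_n\tilde A_ny_n),\\
z_n=\beta_nW_{\pi_2(n)}x_{\pi_2(n)}+\gamma_n\tilde y_n+\sigma_nT\tilde y_n,\\
g_n=\mu Fz_{n-d_n}+\chi(z_n-z_{n-d_n})-\gamma\big(\delta_nVx_{\pi_3(n)}+(1-\delta_n)Sx_{\pi_4(n)}\big),\\
x_{n+1}=P_C(z_n-\epsilon_ng_n).
\end{cases}\tag{1.5}$$
The term containing $\chi$ is an optional correction that needs no operator evaluation. We impose the following conditions.

- (C1) $\alpha_n\ge0$ and $\sum\alpha_n<\infty$.
- (C2) The numbers $\nu_n$, $r_{k,n}$, $\lambda_{i,n}$ stay in compact subsets of $(0,1/L)$, $(0,2\mu_k)$, $(0,2\eta_i)$, respectively. The weights $\lambda_n$ of the $W$-mappings lie in $(0,\bar\lambda]$ with $\bar\lambda<1$.
- (C3) $\beta_n,\gamma_n,\sigma_n\in(0,1)$ have sum $1$, and $(\gamma_n+\sigma_n)\xi\le\gamma_n$.
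- (C4) $\underline\beta:=\liminf\beta_n>0$ and $\liminf\sigma_n>0$.
- (C5) $\delta_n\in[0,1]$ and $\gamma\bar\rho<\mu\eta$, where $\bar\rho:=1-(1-\rho)\liminf\delta_n$.
- (C6) $\epsilon_n\in(0,1)$, $\epsilon_n\to0$ and $\sum\epsilon_n=\infty$.
- (C7) The indices $\pi_1(n),\dots,\pi_4(n)$ and $n-d_n$ belong to $\{1,\dots,n\}$ and tend to infinity.

If $d_n=0$ and all $\pi_i(n)=n$, then (1.5) is the algorithm of [6]. Theorem 3.1 of [6] gives its strong convergence when (1.4) is solvable, under stronger parameter restrictions and the further hypotheses that $\{Sx_n\}$ is bounded and $\|x_{n+1}-x_n\|\to0$. For iterations without delay, techniques that avoid such hypotheses are known; see Maingé [7] and Aoyama and Kohsaka [8].

Condition (C7) is the total asynchrony assumption of Bertsekas and Tsitsiklis [9]. Asynchronous coordinate iterations for nonexpansive mappings were studied by Peng et al. [10] for bounded delays and by Hannah and Yin [11] for unbounded delays. Combettes and Eckstein [12] obtained a strongly convergent splitting method with bounded delays. Large delays in single-level optimization are treated in [13, 14]. For hierarchical problems, Pankoon et al. [15] combine hybrid steepest descent with outdated subgradients, while Dvurechensky et al. [16] reduce evaluation costs by sampling. To our knowledge, no sharp condition on unbounded delays has been obtained for a hybrid steepest-descent method, even with a single constraint mapping.

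For a solvable SHVI, under (i)–(iv) and (C1)–(C7), we prove the following.

- If the constraint steps are up to date and $\epsilon_{n+1}^{-1/2}-\epsilon_n^{-1/2}\to0$, then $\limsup\epsilon_nd_n^2<D^*$ implies strong convergence (Corollary 3.1). Theorem 3.1 gives a version for irregular step sizes.
- If $\epsilon_n=(n+1)^{-s}$ with $0<s<1$, the weights are constant and equality holds in (C3), then the iterates can be unbounded for every finite value of $\lim\epsilon_nd_n^2$ above $D^*$ (Theorem 3.2).
- If $\chi$ exceeds an explicit constant $\chi^*$, no bound on $d_n$ is needed. The constraint steps may then be delayed too, provided that a scalar recursion tends to zero and that either $\pi_1=\pi_2$ or the inequality in (C3) is uniformly strict (Theorem 3.3).

The square in $\epsilon_nd_n^2$ has a geometric explanation. The constraint steps can turn the error through a small angle $t$ per iteration while reducing its relative length only by order $t^2$. With $t$ of order $\sqrt{\epsilon_n}$, this loss is comparable to one descent step. After about $\epsilon_n^{-1/2}$ iterations, an old descent direction may therefore point the wrong way.

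## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. Standard facts used without proof can be found in [17]. We often use the identity
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.1}$$

### 2.1 Nonexpansive type mappings

For $\xi\in[0,1)$, a mapping $T:C\to C$ is a $\xi$-strict pseudocontraction if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\xi\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C.$$
By (2.1), this holds exactly when $\xi I+(1-\xi)T$ is nonexpansive. For $p\in\operatorname{Fix}(T)$ and $t\in[0,1]$, (2.1) also gives
$$\|(1-t)x+tTx-p\|^2\le\|x-p\|^2-t(1-t-\xi)\|x-Tx\|^2.\tag{2.2}$$

**Lemma 2.1** (Demiclosedness principle, see [17]). *If $Q:C\to C$ is nonexpansive, $u_n\rightharpoonup u$ in $C$ and $u_n-Qu_n\to0$, then $Qu=u$.*

The $W$-mappings are defined by
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.$$

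**Lemma 2.2** ([18]). *If the nonexpansive mappings $T_n$ have a common fixed point and $0<\lambda_n\le\bar\lambda<1$, then $W_n$ converges pointwise to a nonexpansive mapping $W$ with $\operatorname{Fix}(W)=\bigcap_n\operatorname{Fix}(T_n)$.*

This convergence is uniform on bounded sets, because $\|W_{n+1}x-W_nx\|\le2\bar\lambda^{n+1}\|x-p\|$ for every common fixed point $p$.

### 2.2 Mixed equilibrium problems

As in [6], $\varphi:C\to\mathbf R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $\Theta:C\times C\to\mathbf R$ satisfies the following for all $x,y,z\in C$:

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

In addition, either $C$ is bounded, or for each $x\in H$ and $r>0$ there is $y_x\in C$ such that
$$\Theta(z,y_x)+\varphi(y_x)-\varphi(z)+r^{-1}\langle y_x-z,z-x\rangle<0$$
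for all $z\in C$ outside a bounded set. For $C=H$, $\Theta=0$ and $\varphi=0$, one may take $y_x=x$.

**Proposition 2.1** ([19]; see [6, Proposition 2.6]). *For $x\in H$ and $r>0$, exactly one point $z=T_r^{(\Theta,\varphi)}x\in C$ satisfies*
$$\Theta(z,y)+\varphi(y)-\varphi(z)+r^{-1}\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$
*The mappings $J_r=T_r^{(\Theta,\varphi)}$ are firmly nonexpansive, and*
$$\|J_rx-J_tx\|\le\frac{|r-t|}{r}\|J_rx-x\|,\quad\forall r,t>0.\tag{2.3}$$

### 2.3 Monotone operators

A mapping $B$ is $\zeta$-inverse-strongly monotone if $\langle Bx-By,x-y\rangle\ge\zeta\|Bx-By\|^2$. For maximal monotone $R$, the resolvents $J_{R,t}=(I+tR)^{-1}$ are firmly nonexpansive. They satisfy (2.3) by the resolvent identity.

Let $J_t$ be a resolvent of either kind with values in $C$, let $B$ be $\zeta$-inverse-strongly monotone on $C$, and put $Q_t=J_t(I-tB)$ for $0<t<2\zeta$. Then $Q_t$ is nonexpansive. Its fixed point set $Z$ is the solution set of the corresponding problem (1.2) or (1.3), and does not depend on $t$.

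**Lemma 2.3.** (a) *For $x\in C$ and $p\in Z$,*
$$\|Q_tx-p\|^2\le\|x-p\|^2-\Big(1-\frac t{2\zeta}\Big)\|x-Q_tx\|^2.$$
(b) *If $t_n$ stays in a compact subset of $(0,2\zeta)$, $u_n\rightharpoonup u$ in $C$ and $u_n-Q_{t_n}u_n\to0$, then $u\in Z$.*

*Proof.* Put $w=t(Bx-Bp)$ and $k=(2\zeta-t)/t$. Firm nonexpansiveness and inverse-strong monotonicity give
$$\|Q_tx-p\|^2\le\|x-p\|^2-k\|w\|^2-\|x-Q_tx-w\|^2.$$
Since $k\|w\|^2+\|v-w\|^2\ge\frac k{1+k}\|v\|^2$ for all $v$, part (a) follows.

For (b), pass to a subsequence with $t_n\to t$. By (2.3) and boundedness, $Q_{t_n}u_n-Q_tu_n\to0$. Now apply Lemma 2.1. ∎

### 2.4 Technical lemmas

Let $\angle(u,v)\in[0,\pi]$ be the angle between two nonzero vectors. Angles satisfy the triangle inequality, and
$$\|u-v\|^2=(\|u\|-\|v\|)^2+4\|u\|\|v\|\sin^2\tfrac12\angle(u,v).\tag{2.4}$$

**Lemma 2.4.** *Let $\theta_0=\arccos(\eta/\kappa)$. If $\langle w,u\rangle\ge\eta\|u\|^2$, $\|w\|\le\kappa\|u\|$ and $\theta=\angle(u,v)$, then*
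$$\langle w,v\rangle\ge\kappa\|u\|\|v\|\cos\big(\min\{\theta+\theta_0,\pi\}\big).$$

*Proof.* We may assume $\|u\|=\|v\|=1$. Then $\langle w,u\rangle=\kappa\cos\theta'$ for some $\theta'\in[0,\theta_0]$. The component of $w$ orthogonal to $u$ has norm at most $\kappa\sin\theta'$, so $\langle w,v\rangle\ge\kappa\cos(\theta+\theta')$. Minimize over $\theta'$. ∎

The next lemma contains all that we need about the first three lines of (1.5).

**Lemma 2.5.** *Assume* (i)–(iv), (C1)–(C4), (C7), *and*
$$\pi_1=\pi_2\qquad\text{or}\qquad\liminf_{n\to\infty}\big(\gamma_n-(\gamma_n+\sigma_n)\xi\big)>0.\tag{2.5}$$
*Then there are $c_0>0$, an index $n_0$ and numbers $r_n\ge0$ with the following properties.*

(a) *For $n\ge n_0$ and $p\in\Omega$,*
$$\|z_n-p\|^2\le\beta_n\|x_{\pi_2(n)}-p\|^2+(1-\beta_n)\|x_{\pi_1(n)}-p\|^2-c_0r_n^2+\frac{\alpha_n\|p\|^2}{2L}.$$

(b) *If moreover $\pi_1(n)=\pi_2(n)=n$, then*
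$$\|z_n-p\|^2\le\|x_n-p\|^2-c_n\|z_n-x_n\|^2+\frac{\alpha_n\|p\|^2}{2L},\qquad c_n:=\frac{\beta_n(1-\lambda_1)}{1-\beta_n(1-\lambda_1)}.$$

(c) *If $r_n\to0$ and $z_n\rightharpoonup w$ along a subsequence, then $w\in\Omega$.*

*Proof.* Put $u_n^0=x_{\pi_1(n)}$ and $u_n^j=Q_{j,n}u_n^{j-1}$, so that $v_n=u_n^{M+N}$. Also put
$$x_n'=x_{\pi_2(n)},\qquad x_n''=W_{\pi_2(n)}x_n',\qquad\hat y_n=\frac{\gamma_n\tilde y_n+\sigma_nT\tilde y_n}{1-\beta_n}.$$
Then $z_n=\beta_nx_n''+(1-\beta_n)\hat y_n$. Define
$$r_n=\sum_{j=1}^{M+N}\|u_n^j-u_n^{j-1}\|+\|v_n-y_n\|+\|y_n-\tilde y_n\|+\|\tilde y_n-\hat y_n\|+\|\hat y_n-x_n''\|+\|x_n''-x_n'\|.$$

(a) Lemma 2.3 gives a constant $c'>0$ such that
$$\|v_n-p\|^2\le\|u_n^0-p\|^2-c'\sum_j\|u_n^j-u_n^{j-1}\|^2.\tag{2.6}$$
The projection inequality for $\tilde y_n$ yields
$$\begin{aligned}\|\tilde y_n-p\|^2\le{}&\|v_n-p\|^2-\|v_n-y_n\|^2-\|y_n-\tilde y_n\|^2\\&+2\langle v_n-\nu_n\tilde A_ny_n-y_n,\tilde y_n-y_n\rangle-2\nu_n\langle\tilde A_ny_n,y_n-p\rangle.\end{aligned}$$
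By the projection inequality for $y_n$, the first inner product is at most $\nu_n(L+\alpha_n)\|v_n-y_n\|\|y_n-\tilde y_n\|$. Since $A$ is monotone and $p\in\mathrm{VI}(C,A)$, the second is at least $\alpha_n\langle y_n,y_n-p\rangle\ge-\alpha_n\|p\|^2/4$. After decreasing $c'$, we obtain for large $n$
$$\|\tilde y_n-p\|^2\le\|v_n-p\|^2-c'\big(\|v_n-y_n\|^2+\|y_n-\tilde y_n\|^2\big)+\frac{\alpha_n\|p\|^2}{2L}.\tag{2.7}$$
From (2.2) and (C3),
$$\|\hat y_n-p\|^2\le\|\tilde y_n-p\|^2-\big(\gamma_n-(\gamma_n+\sigma_n)\xi\big)\|\tilde y_n-\hat y_n\|^2.\tag{2.8}$$
Identity (2.1) and the definition of the $W$-mappings give
$$\|x_n''-p\|^2\le\|x_n'-p\|^2-(1-\lambda_1)\|x_n''-x_n'\|^2,$$
$$\|z_n-p\|^2=\beta_n\|x_n''-p\|^2+(1-\beta_n)\|\hat y_n-p\|^2-\beta_n(1-\beta_n)\|\hat y_n-x_n''\|^2.$$

Combine these five relations. By (C4), the square of each summand of $r_n$, except possibly $\|\tilde y_n-\hat y_n\|$, is subtracted with a coefficient bounded away from zero. Under the second alternative of (2.5), this also holds for the remaining summand. Under the first, $x_n'=u_n^0$, so that summand is at most the sum of the others. This proves (a).

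(b) Put $a_n=\beta_n(1-\lambda_1)$. Then $z_n=a_nx_n+(1-a_n)\bar z_n$, where $\bar z_n$ is a convex combination of $T_1U_{n,2}x_n$ and $\hat y_n$. By (2.6)–(2.8),
$$\|\bar z_n-p\|^2\le\|x_n-p\|^2+\alpha_n\|p\|^2/(2L).$$
Apply (2.1) and use $z_n-x_n=(1-a_n)(\bar z_n-x_n)$.

(c) Every point in the definition of $r_n$ lies within distance $r_n$ of $z_n$. All these points therefore converge weakly to $w$ along the subsequence.

Lemma 2.3(b) shows that $w$ solves the equilibrium problems and the inclusions. We have $x_n'-Wx_n'\to0$ by uniform convergence, and $\sigma_n\|T\tilde y_n-\tilde y_n\|\le r_n$. Lemmas 2.1 and 2.2 thus show that $w$ is fixed by $T$ and by every $T_n$.

Finally, for $x\in C$, the projection inequality for $y_n$ gives $\liminf\langle Av_n,x-v_n\rangle\ge0$ along the subsequence. Monotonicity implies $\langle Ax,x-w\rangle\ge0$. Replacing $x$ by $w+t(x-w)$ and letting $t\downarrow0$, we get $w\in\mathrm{VI}(C,A)$. ∎

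## 3 Main results

Throughout this section, (i)–(iv) and (C1)–(C7) are in force. Put
$$G_\delta=\mu F-\gamma\big(\delta V+(1-\delta)S\big).$$
We assume that there is $x^*\in\Omega$ with
$$\langle G_\delta x^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega,\ \forall\delta\in[\liminf\delta_n,\limsup\delta_n].\tag{3.1}$$
For these $\delta$, the mapping $G_\delta$ is Lipschitzian and $(\mu\eta-\gamma\bar\rho)$-strongly monotone. Hence $x^*$ is unique, and it exists automatically if $\{\delta_n\}$ converges. A solution of SHVI (1.4) satisfies (3.1) for every $\{\delta_n\}$.

Define
$$c=\frac{\underline\beta(1-\lambda_1)}{1-\underline\beta(1-\lambda_1)},\qquad\psi(\theta)=\chi(1-\cos\theta)+\mu\kappa\cos\big(\min\{\theta+\theta_0,\pi\}\big).$$
The critical constants are
$$D^*=\inf\left\{\frac{c\,\theta^2}{2(\gamma\bar\rho-\psi(\theta))}:0<\theta\le\pi,\ \psi(\theta)<\gamma\bar\rho\right\},\qquad\chi^*=\frac{\mu^2\kappa^2-\gamma^2\bar\rho^2}{2(\mu\eta-\gamma\bar\rho)},\tag{3.2}$$
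where $\inf\emptyset=\infty$. Since $\psi(0)=\mu\eta>\gamma\bar\rho$, we have $D^*>0$.

To relate the two constants, observe that
$$\psi(\theta)=\min_{0\le\theta'\le\theta_0}\big[\chi+\operatorname{Re}\big((\mu\kappa e^{i\theta'}-\chi)e^{i\theta}\big)\big].$$
Hence $\min_{[0,\pi]}\psi=\chi-q$, where $q=(\chi^2-2\chi\mu\eta+\mu^2\kappa^2)^{1/2}$. Moreover, $\chi^*>\gamma\bar\rho$ and
$$(\chi-\gamma\bar\rho)^2-q^2=2(\mu\eta-\gamma\bar\rho)(\chi-\chi^*).$$
It follows that
$$\chi<\chi^*\ \Longrightarrow\ D^*<\infty,\qquad\qquad\chi>\chi^*\ \Longrightarrow\ q+\gamma\bar\rho<\chi.\tag{3.3}$$
In particular, $D^*$ is finite for the uncorrected method $\chi=0$.

**Theorem 3.1.** *Assume* (i)–(iv), (C1)–(C7) *and* (3.1). *Let $\{x_n\}$ be generated by* (1.5) *with $\pi_1(n)=\pi_2(n)=n$. Suppose that*

- (D1) $\displaystyle\ell_n:=\sum_{j=n-d_n}^n\epsilon_j\to0$;
- (D2) $\displaystyle D:=\limsup_{j\to\infty}\sum_{n:\ n-d_n<j\le n}\epsilon_nd_n<D^*$.

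*Then $\{x_n\}$ converges strongly to $x^*$. If $C$ is compact, condition* (D2) *can be omitted.*

*Proof.* Put $e_n=z_n-x^*$ and write $g_n=G_{\delta_n}x^*+g_n'-g_n''$, where
$$g_n'=\mu(Fz_{n-d_n}-Fx^*)+\chi(e_n-e_{n-d_n}),$$
$$g_n''=\gamma\delta_n(Vx_{\pi_3(n)}-Vx^*)+\gamma(1-\delta_n)(Sx_{\pi_4(n)}-Sx^*).$$
As $n\to\infty$,
$$\|g_n''\|\le(\gamma\bar\rho+o(1))\max\{\|x_{\pi_3(n)}-x^*\|,\|x_{\pi_4(n)}-x^*\|\}.\tag{3.4}$$
Since $z_n\in C$, the last line of (1.5) gives
$$\|x_{n+1}-z_n\|\le\epsilon_n\|g_n\|,\qquad\|x_{n+1}-x^*\|^2\le\|e_n\|^2-2\epsilon_n\langle g_n,e_n\rangle+\epsilon_n^2\|g_n\|^2.\tag{3.5}$$
Along any subsequence on which $z_n$ is bounded and $r_n\to0$, we also have
$$\liminf\langle G_{\delta_n}x^*,e_n\rangle\ge0.\tag{3.6}$$
Indeed, pass to a further subsequence that attains the lower limit and on which $\delta_n$ converges and $z_n$ converges weakly. Then use Lemma 2.5(c) and (3.1).

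Suppose that $E:=\limsup\|x_n-x^*\|\in(0,\infty]$. We derive a contradiction in several steps. Below, $K$ denotes constants independent of $n$ and $k$.

*Step 1. We construct blocks of indices on which the error has almost constant length.*

If $E<\infty$, choose $n_k\to\infty$ with $\|x_{n_k}-x^*\|\to E$, and put $E_k=E$. If $E=\infty$, choose $n_k\to\infty$ with
$$E_k:=\|x_{n_k}-x^*\|=\max_{j\le n_k}\|x_j-x^*\|\to\infty.$$
Let $I_k^0=\{n\le n_k:\sum_{j=n}^{n_k-1}\epsilon_j\le1\}$. By (C6), $\min I_k^0\to\infty$.

In both cases, Lemma 2.5(b), (C1), (C7) and (D1) provide positive numbers $\omega_k\to0$ such that, for large $k$ and all $n\in I_k^0$,
$$\|x_{n_k}-x^*\|^2\ge(1-\omega_k)E_k^2,\qquad\epsilon_n\le\ell_n\le\omega_k,\qquad\sum_{j\in I_k^0}\alpha_j\le\omega_k,\tag{3.7}$$
$$\|y-x^*\|^2\le(1+\omega_k)E_k^2\quad\text{for }y\in\{x_n,\,z_n,\,z_{n-d_n},\,x_{\pi_3(n)},\,x_{\pi_4(n)}\}.\tag{3.8}$$
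As $E_k$ is bounded away from zero, $\|g_n\|\le KE_k$ on $I_k^0$.

Let $i_k$ be the least index with $\sum_{j=i_k}^{n_k-1}\epsilon_j\le\sqrt{\omega_k}$, and put
$$I_k=\{i_k,\dots,n_k-1\},\qquad\tau_k=\sum_{n\in I_k}\epsilon_n.$$
For large $k$ we have $i_k-1\in I_k^0$, so $\sqrt{\omega_k}-\omega_k\le\tau_k\le\sqrt{\omega_k}$. Thus
$$\tau_k\to0,\qquad\omega_k=o(\tau_k).\tag{3.9}$$
For the rest of the proof, $o(\cdot)$ refers to $k\to\infty$ and is uniform over indices in $I_k$.

By (3.5) and Lemma 2.5(b), for $n\in I_k$,
$$\|x_{n+1}-x^*\|^2\le\|e_n\|^2+K\epsilon_nE_k^2\le\|x_n-x^*\|^2+K(\epsilon_n+\alpha_n)E_k^2.$$
Summing from $n$ to $n_k-1$ and using (3.7)–(3.9), we obtain
$$\|x_n-x^*\|=(1+o(1))E_k,\qquad\|e_n\|=(1+o(1))E_k.\tag{3.10}$$
Lemma 2.5(a) and (b) now give
$$r_n=o(E_k),\qquad b_n:=\|z_n-x_n\|/E_k=o(1).\tag{3.11}$$

*Step 2. We bound $\langle g_n,e_n\rangle$ from below in terms of an angle.*

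Let $I_k'=\{n\in I_k:n-d_n\ge i_k\}$. If $I_k\setminus I_k'$ is nonempty and $n$ is its largest element, then $\sum_{j=i_k}^n\epsilon_j\le\ell_n$. Hence
$$\sum_{n\in I_k\setminus I_k'}\epsilon_n\le\omega_k.\tag{3.12}$$

For $n\in I_k'$, put $\theta_n=\angle(e_{n-d_n},e_n)$. Lemma 2.4 and (3.10) give
$$\langle g_n',e_n\rangle\ge(\psi(\theta_n)-o(1))E_k^2.$$
By (3.4) and (3.8), $\langle g_n'',e_n\rangle\le(\gamma\bar\rho+o(1))E_k^2$. We also have $\langle G_{\delta_n}x^*,e_n\rangle\ge-o(1)E_k^2$. For $E=\infty$ this is immediate, and for $E<\infty$ it follows from (3.6) and (3.11). Altogether,
$$\langle g_n,e_n\rangle\ge\big(\psi(\theta_n)-\gamma\bar\rho-o(1)\big)E_k^2,\quad n\in I_k'.\tag{3.13}$$

*Step 3. We estimate the angles by the decrease produced by the constraint steps.*

If $j-1,j\in I_k$, then (3.5) and (3.11) give
$$\|e_j-e_{j-1}\|\le(b_j+K\epsilon_{j-1})E_k=o(E_k).$$
By (2.4) and (3.10), $\angle(e_{j-1},e_j)\le(1+o(1))(b_j+K\epsilon_{j-1})$. The triangle inequality for angles yields
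$$\theta_n\le(1+o(1))\Big(\sum_{j=n-d_n+1}^nb_j+K\omega_k\Big),\quad n\in I_k'.$$
Since $\theta_n\le\pi$, the sum of the $b_j$ is at least $\theta_n-o(1)$. By the Cauchy–Schwarz inequality,
$$\theta_n^2\le d_n\sum_{j=n-d_n+1}^nb_j^2+o(1).$$
Multiply by $\epsilon_n$, sum over $I_k'$ and interchange the sums. Condition (D2) gives
$$\sum_{n\in I_k'}\epsilon_n\theta_n^2\le(D+o(1))\sum_{j\in I_k}b_j^2+o(\tau_k).$$
Fix a finite $D'\in(D,D^*)$. Since $\liminf c_j=c$, we conclude that
$$\sum_{j\in I_k}c_jb_j^2\ge\frac c{D'}\sum_{n\in I_k'}\epsilon_n\theta_n^2-o(\tau_k).\tag{3.14}$$

*Step 4. We reach a contradiction.*

By (3.2) and $\psi(0)>\gamma\bar\rho$, the continuous function
$$\theta\mapsto\frac{c\theta^2}{2D'}+\psi(\theta)-\gamma\bar\rho$$
is positive on $[0,\pi]$. Let $m>0$ be its minimum.

Combine (3.5) with Lemma 2.5(b), sum over $I_k$ and divide by $E_k^2$. The terms containing $\alpha_n$ or $\epsilon_n^2$ contribute $O(\omega_k)$. So do the inner products with $n\notin I_k'$, by (3.12). Hence (3.7), (3.8), (3.13) and (3.14) imply
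$$\begin{aligned}-2\omega_k&\le\frac{\|x_{n_k}-x^*\|^2-\|x_{i_k}-x^*\|^2}{E_k^2}\\&\le-\sum_{j\in I_k}c_jb_j^2-2\sum_{n\in I_k'}\epsilon_n\big(\psi(\theta_n)-\gamma\bar\rho\big)+o(\tau_k)\\&\le-2m\tau_k+o(\tau_k).\end{aligned}\tag{3.15}$$
This contradicts (3.9). Therefore $E=0$.

*Step 5. Condition (D2) is not needed when $C$ is compact.*

Steps 1 and 2 did not use (D2), and now $E<\infty$. By (3.11), Lemma 2.5(c) and compactness, $\operatorname{dist}(z_n,\Omega)=o(1)$ on $I_k$.

For $n\in I_k'$, take $p=P_\Omega z_{n-d_n}$. Lemma 2.5(b), the first inequality in (3.5) and (3.7) give
$$\|z_n-p\|^2\le\|z_{n-d_n}-p\|^2+K\omega_k.$$
Hence $\|z_n-z_{n-d_n}\|=o(1)$ and $\theta_n=o(1)$. Thus (3.15) holds with $m=\mu\eta-\gamma\bar\rho$, and we reach the same contradiction. ∎

For slowly varying step sizes, the two delay conditions reduce to one.

**Corollary 3.1.** *Let $\pi_1(n)=\pi_2(n)=n$ and $\epsilon_{n+1}^{-1/2}-\epsilon_n^{-1/2}\to0$. The latter holds, for example, for $\epsilon_n=(n+1)^{-s}$ with $0<s\le1$. If*
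$$\limsup_{n\to\infty}\epsilon_nd_n^2<D^*,$$
*then $x_n\to x^*$.*

*Proof.* Choose a finite $D_0<D^*$ with $d_n\le\sqrt{D_0/\epsilon_n}$ for large $n$. Uniformly for $n-d_n\le j\le n$,
$$|\epsilon_j^{-1/2}-\epsilon_n^{-1/2}|\le o(1)\,d_n=o(\epsilon_n^{-1/2}).$$
Thus $\epsilon_j/\epsilon_n\to1$ on these intervals, and $\ell_n=O(\sqrt{\epsilon_n})$.

The sum in (D2) has at most $(1+o(1))\sqrt{D_0/\epsilon_j}$ terms, each at most $(1+o(1))\sqrt{D_0\epsilon_j}$. Hence $D\le D_0$, and Theorem 3.1 applies. ∎

We now show that neither the exponent nor the constant can be improved in general.

**Theorem 3.2.** *Fix the constants in* (i)–(iii), *a number $\chi\in[0,\chi^*)$, and parameters satisfying* (C1)–(C6) *with*
$$\epsilon_n=(n+1)^{-s}\quad(0<s<1),\qquad\alpha_n=0,\qquad\delta_n=\delta,\qquad\beta_n=\beta,\qquad\sigma_n=\sigma.$$
*Put $\hat a=1-\beta\lambda_1-\sigma/(1-\xi)$ and $\hat c=\hat a/(1-\hat a)$. Then $\hat c\ge c$, and $\hat c=c$ when equality holds in* (C3).

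*For every finite $D>(\hat c/c)D^*$, there are affine data on $H=C=\ell^2$ with $\Omega=\{0\}$, and delays with $\epsilon_nd_n^2\to D$, such that the sequence* (1.5) *with $x_1=0$ and all $\pi_i(n)=n$ is unbounded.*

*Proof.* The inequality in (C3) says that $\sigma\le(1-\beta)(1-\xi)$. This is equivalent to $\hat a\ge\beta(1-\lambda_1)$, which proves the assertions about $\hat c$.

*Step 1. We reduce the iteration to scalar recursions.*

By (3.2), there is $\theta\in(0,\pi]$ with
$$m:=\gamma\bar\rho-\psi(\theta)-\frac{\hat c\,\theta^2}{2D}>0.$$
Put $f=\kappa\exp(-i\min\{\theta_0,\pi-\theta\})$ and $B=\mu f-\chi$. Then $|f|=\kappa$, $\operatorname{Re}f\ge\eta$ and
$$\psi(\theta)=\chi+\operatorname{Re}(Be^{-i\theta}).$$
We have $B\ne0$, since otherwise $\psi(\theta)=\chi=\mu f\ge\mu\eta>\gamma\bar\rho$.

Regard complex $\ell^2$ as a real Hilbert space. Let $\Gamma=\operatorname{diag}(e^{i\vartheta_k})$, where the angles $\vartheta_k\in(0,\pi)$ will be chosen below. Take $\Theta_k,\varphi_k,A_k,R_i,B_i,A$ all equal to zero, and set
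$$T_1=\Gamma,\qquad T_n=I\ \ (n\ge2),\qquad T=\frac{\Gamma-\xi I}{1-\xi},$$
$$V=\rho I,\qquad S=I,\qquad Fz=fz-\mu^{-1}(2^{-k})_{k\ge1}.$$
These data satisfy (i)–(iv) with $\Omega=\{0\}$. In particular, $0$ solves (1.4).

We have $z_n=\hat ax_n+(1-\hat a)\Gamma x_n$. Write the $k$th coordinate of $x_n$ as $2^{-k}X_n$, and put $\zeta=\hat a+(1-\hat a)e^{i\vartheta_k}$. Then $X_1=0$ and
$$X_{n+1}=\zeta X_n+\epsilon_n\big[(\gamma\bar\rho-\chi\zeta)X_n-B\zeta X_{n-d_n}+1\big].\tag{3.16}$$

Let $d_n^0=\min\{n-1,\lfloor\sqrt{D/\epsilon_n}\rfloor\}$. For a large integer $P$, choose the small angle $\vartheta_k$ so that $\arg\zeta=\theta\sqrt{\epsilon_P/D}$. Since $|\zeta|^2=1-\hat c|1-\zeta|^2$, we have, as $P\to\infty$,
$$|1-\zeta|\sim\theta\sqrt{\epsilon_P/D},\qquad\log|\zeta|\sim-\frac{\hat c\,\theta^2}{2D}\,\epsilon_P.$$
Uniformly for $P\le n\le2P$, with $t=\epsilon_P/\epsilon_n$,
$$\frac{\log|\zeta|}{\epsilon_n}+\operatorname{Re}\Big(\frac{\gamma\bar\rho}\zeta-\chi-B\zeta^{-d_n^0}\Big)=\gamma\bar\rho-\chi-\operatorname{Re}\big(Be^{-i\theta\sqrt t}\big)-\frac{\hat c\,\theta^2t}{2D}+o(1).\tag{3.17}$$
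At $t=1$ the right side is $m+o(1)$. Fix $h\in(0,1/2)$ so small that (3.17) exceeds $3m/4$ for all large $P$ and all
$$P\le n\le P':=\lfloor(1+2h)P\rfloor.$$
In Steps 2 and 3, the delays before time $P$ are arbitrary, and no constant depends on them.

*Step 2. A small perturbation is strongly amplified.*

Let $P\le n_*\le(1+h)P$. Suppose that $Y_n=0$ for $n\le n_*$ and $Y_{n_*+1}\ne0$. Suppose also that, for $n>n_*$, $Y$ satisfies the homogeneous version of (3.16) with delays $d_n^0$. We claim that, for large $P$,
$$|Y_{P'}|\ge\exp(h'P^{1-s})\,|Y_{n_*+1}|,\tag{3.18}$$
where $h'>0$ does not depend on $P$ or $n_*$.

The numbers $Z_n=\zeta^{-n}Y_n$ satisfy
$$Z_{n+1}=Z_n+\epsilon_n\Big[\Big(\frac{\gamma\bar\rho}\zeta-\chi\Big)Z_n-B\zeta^{-d_n^0}Z_{n-d_n^0}\Big].$$
Put $K=2\gamma\bar\rho+\chi+4|B|$. We show by induction that $|Z_{n+1}/Z_n-1|\le K\epsilon_n$ for $n_*<n<P'$.

Assume this for the earlier indices. Then $Z_n\neq0$. The ratio $Z_{n-d_n^0}/Z_n$ is zero if $n-d_n^0\le n_*$, and is $1+O(P^{-s/2})$ otherwise. For large $P$, both this ratio and $\zeta^{-d_n^0}$ have modulus at most $2$, which completes the induction.

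By (3.17), we now have $\log|Y_{n+1}/Y_n|\ge m\epsilon_n/2$ whenever $n-d_n^0>n_*$ and $n<P'$. There are at least $hP-O(P^{s/2})$ such indices. The remaining $O(P^{s/2})$ indices contribute $O(P^{-s/2})$ in total. Summation proves (3.18).

*Step 3. Changing one delay by one unit produces such a perturbation.*

Let $X$ solve (3.16) with $d_n=d_n^0$ for $n\ge P$. We claim that, for large $P$, some $n_*\in[P,(1+h)P]$ satisfies
$$|X_{j+1}-X_j|\ge P^{-3}\quad\text{for }j=n_*-d_{n_*}^0.\tag{3.19}$$

For large $n$, the increments of $n-d_n^0$ belong to $\{0,1\}$. As $n_*$ varies, $j$ therefore takes every integer value in $[P,(1+h/2)P]$. If the claim fails, then $X_j=X_P+O(P^{-2})$ for $P\le j\le(1+h/2)P+1$. For $(1+h/4)P\le n\le(1+h/2)P$, equation (3.16) then gives
$$(1-\zeta)X_P=\epsilon_n\big[(\gamma\bar\rho-\mu f\zeta)X_P+1\big]+O(P^{-2}).$$
The values of $\epsilon_n$ at the two ends of this range differ by at least a constant multiple of $P^{-s}$. Subtracting the corresponding equations shows that the bracket is $O(P^{s-2})$. Hence $(1-\zeta)X_P=O(P^{-2})$ and $X_P=O(P^{s/2-2})$. But then the bracket is $1+o(1)$, a contradiction for large $P$. This proves (3.19).

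Replacing $d_{n_*}^0$ by $d_{n_*}^0-1$ changes $X_{n_*+1}$ by at least $\epsilon_{n_*}|B\zeta|P^{-3}$ in modulus. The difference of the two solutions satisfies the assumptions of Step 2. For large $P$, at least one of the two choices of $d_{n_*}$ therefore gives
$$|X_{P'}|\ge P^{-4}\exp(h'P^{1-s}).\tag{3.20}$$

*Step 4. We assemble the example.*

Proceed by induction on $k$. Choose $P_k$ beyond the end $P_{k-1}'$ of the preceding stage, and so large that Steps 2 and 3 apply and the right side of (3.20) is at least $4^k$. This determines $\vartheta_k$. Use the delays $d_n^0$, except that at most one delay in $[P_k,(1+h)P_k]$ is reduced by one, so that (3.20) holds for the $k$th coordinate.

The coordinates are decoupled, and later stages do not affect times up to $P_k'$. Consequently $\|x_{P_k'}\|\ge2^{-k}4^k=2^k$. Finally, $|d_n-d_n^0|\le1$ gives (C7) and $\epsilon_nd_n^2\to D$. ∎

Thus no $\chi<\chi^*$ protects against all delays. Above $\chi^*$, the delay $d_n$ needs no bound, and the constraint steps may also be outdated. Define positive numbers $\Pi_n$ by
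$$\Pi_1=1,\qquad\Pi_{n+1}=(1-\epsilon_n)\big(\beta_n\Pi_{\pi_2(n)}+(1-\beta_n)\Pi_{\pi_1(n)}\big).\tag{3.21}$$
If $\pi_1(n)=\pi_2(n)=n$, then $\Pi_n\to0$ by (C6).

**Theorem 3.3.** *Assume* (i)–(iv), (C1)–(C7), (2.5) *and* (3.1).

(a) *If $\chi>\chi^*$ or $d_n\equiv0$, and if $\Pi_n\to0$, then $x_n\to x^*$.*

(b) *Suppose that $\chi\ge\mu\eta$ and $\chi\epsilon_n<1$ for all $n$. If $\Pi_n\not\to0$, then convergence to $x^*$ fails, with the same parameters and delays, for some solvable SHVI on $H=\mathbf R$.*

*Proof.* (a) If $d_n\equiv0$, the iteration does not depend on $\chi$. We may therefore assume $\chi>\chi^*$. By (3.3), we can fix $\vartheta$ with $(q+\gamma\bar\rho)/\chi<\vartheta<1$.

We keep the notation $e_n$, $g_n''$ of Theorem 3.1; relations (3.4) and (3.6) remain valid. We have
$$z_n-\epsilon_ng_n-x^*=(1-\chi\epsilon_n)e_n+\chi\epsilon_nw_n-\epsilon_nG_{\delta_n}x^*,\tag{3.22}$$
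where
$$\chi w_n=(\chi I-\mu F)z_{n-d_n}-(\chi I-\mu F)x^*+g_n''.$$
The mapping $\chi I-\mu F$ is $q$-Lipschitzian. Enlarge the index $n_0$ of Lemma 2.5 so that, for $n\ge n_0$, we have $\chi\epsilon_n\le1/2$ and
$$\|w_n\|\le\vartheta\max\{\|e_{n-d_n}\|,\|x_{\pi_3(n)}-x^*\|,\|x_{\pi_4(n)}-x^*\|\}.\tag{3.23}$$
Put $K=\|x^*\|^2/(2L)$.

*Step 1. The iterates are bounded.*

Choose $P\ge\sup_n\|G_{\delta_n}x^*\|/(\chi(1-\vartheta))$ so large that $\|x_j-x^*\|\le P$ and $\|e_j\|\le P$ for $j\le n_0$. Put $P_n=(P^2+K\sum_{j=n_0}^n\alpha_j)^{1/2}$.

Suppose that $n\ge n_0$ and that $\|x_j-x^*\|\le P_n$ and $\|e_j\|\le P_n$ for all $j\le n$. Then (3.22) and (3.23) give $\|x_{n+1}-x^*\|\le P_n$, and Lemma 2.5(a) gives $\|e_{n+1}\|\le P_{n+1}$. Boundedness follows by induction and (C1).

*Step 2. The iterates converge.*

Put $a_n=\|x_n-x^*\|^2$ and $E^2=\limsup a_n$. Lemma 2.5(a), (C7) and (3.23) imply $\limsup\|w_n\|\le\vartheta E$. Square (3.22), and use convexity and Lemma 2.5(a), to obtain
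$$a_{n+1}\le(1-\chi\epsilon_n)\big(\beta_na_{\pi_2(n)}+(1-\beta_n)a_{\pi_1(n)}\big)+\epsilon_n\big(\chi\|w_n\|^2+b_n\big)+K\alpha_n,\tag{3.24}$$
where
$$b_n=-2\langle G_{\delta_n}x^*,e_n\rangle-\frac{c_0r_n^2}{2\epsilon_n}+O(\epsilon_n).$$
If $b_n$ were bounded below by a positive number along a subsequence, then $r_n^2=O(\epsilon_n)$ there, and (3.6) would give a contradiction. Hence $\limsup b_n\le0$.

Let $t=\min\{1,\chi/2\}$ and $\omega>0$. Choose $n_1\ge n_0$ such that $K\sum_{n\ge n_1}\alpha_n\le\omega$ and, for $n\ge n_1$,
$$\chi\|w_n\|^2+b_n\le\chi(\vartheta^2E^2+\omega),\qquad1-\chi\epsilon_n\le(1-\epsilon_n)^t.$$
Choose $K'$ with $a_j\le K'\Pi_j^t$ for $j\le n_1$. By (3.21), (3.24) and the concavity of $u\mapsto u^t$, induction gives
$$a_n\le K'\Pi_n^t+\vartheta^2E^2+\omega+K\sum_{j=n_1}^{n-1}\alpha_j.$$
Therefore $E^2\le\vartheta^2E^2+2\omega$. Since $\omega$ is arbitrary, $E=0$.

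(b) Take $C=\mathbf R$, $T=T_n=I$, $F=\eta I$, and all other data equal to zero. Then $\Omega=\mathbf R$, and $x^*=0$ solves (1.4). Let $x_1=1$ and
$$k_n=\min\{1,\,1-\nu_n\alpha_n+\nu_n^2\alpha_n^2\}.$$
We have $k_n\ge3/4$, and $\prod k_n>0$ by (C1). By induction, all $x_n$ and $z_n$ are positive, and
$$x_{n+1}=(1-\chi\epsilon_n)z_n+\epsilon_n(\chi-\mu\eta)z_{n-d_n}\ge k_n(1-\chi\epsilon_n)\big(\beta_nx_{\pi_2(n)}+(1-\beta_n)x_{\pi_1(n)}\big).$$
Since $\epsilon_n\to0$ and $\chi\epsilon_n<1$, there is $t\ge1$ with $(1-\epsilon_n)^t\le1-\chi\epsilon_n$ for all $n$. Convexity of $u\mapsto u^t$ and induction give $x_n\ge\Pi_n^t\prod_{j<n}k_j$. Hence $x_n\not\to0$. ∎

The condition $\Pi_n\to0$ can be enforced without knowing future delays, by attaching an integer counter to each iterate.

**Corollary 3.2.** *Assume* (i)–(iv), (C1)–(C5), (C7), (2.5), (3.1) *and $\chi>\chi^*$. Define*
$$m_1=1,\qquad m_{n+1}=1+\min\{m_{\pi_1(n)},m_{\pi_2(n)}\},\qquad\epsilon_n=\frac1{m_{n+1}}.$$
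*Then $x_n\to x^*$, with no further restriction on the delays.*

*Proof.* If $\liminf m_n=m<\infty$, then (C7) would give $m_{n+1}\ge m+1$ for all large $n$, which is impossible. Thus $m_n\to\infty$. Since $2\le m_{n+1}\le n+1$, condition (C6) holds.

If $\Pi_j\le1/m_j$ for $j\le n$, then
$$\Pi_{n+1}\le\Big(1-\frac1{m_{n+1}}\Big)\frac1{m_{n+1}-1}=\frac1{m_{n+1}}.$$
Hence $\Pi_n\to0$, and Theorem 3.3(a) applies. ∎

**Remark 3.1.** Theorem 3.1 contains [6, Theorem 3.1]. That result assumes $\liminf\delta_n>0$ and
$$\gamma\le1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}.$$
The right side is at most $\mu\eta$, and $\bar\rho<1$, so (C5) holds. Without delays, $\ell_n=\epsilon_n$ and $D=0$.

In this special case we do not need the boundedness of $\{Sx_n\}$, the hypothesis $\|x_{n+1}-x_n\|\to0$, the bounds $\mu<2\eta/\kappa^2$ and $\limsup\delta_n<1$, or the inverse-strong monotonicity of $A$. These relaxations are in the spirit of [7, 8]. The main contribution here is the sharp treatment of delays.

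**Remark 3.2.** The constraints enter the proof of Theorem 3.1 only through Lemma 2.5. Let $Q:C\to C$ be $\alpha$-averaged with $\Omega=\operatorname{Fix}(Q)\ne\emptyset$. Then $z_n=Qx_n$ satisfies the conclusions of that lemma with $r_n=\|z_n-x_n\|$ and $c_n=(1-\alpha)/\alpha$. The example in Theorem 3.2 has this form, with $\hat a=1-\alpha$.

Thus, for $\epsilon_n=(n+1)^{-s}$ with $0<s<1$, formula (3.2) also gives the exact delay threshold of the classical hybrid steepest-descent method over $\alpha$-averaged mappings. For example, if $\mu\kappa=\mu\eta=1$ and $\chi=\bar\rho=0$, then
$$D^*=\frac{1-\alpha}\alpha\min_{\pi/2<\theta\le\pi}\frac{\theta^2}{-2\cos\theta}\approx3.90\,\frac{1-\alpha}\alpha.$$
For the same step sizes and compact $C$, Theorem 3.1 permits every delay $d_n=o(1/\epsilon_n)$. The smaller critical order $\epsilon_n^{-1/2}$ is therefore caused by the lack of compactness.

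**Remark 3.3.** Several ingredients come from earlier work.

(a) The one-step inequalities in Lemmas 2.3 and 2.5 are standard; compare [1, 6, 17].

(b) Bounding a delay error by a sum of squared increments is common in asynchronous analysis [10, 11]. Here the estimate is applied to angles, on blocks where the error has almost constant length, and this yields the exact constant.

(c) The term $\chi(z_n-z_{n-d_n})$ is a scalar form of delay compensation; compare [20]. The contraction argument of Theorem 3.3 and the counters of Corollary 3.2 are related to the asynchronous contraction and epoch arguments of [9, 13].

**Remark 3.4.** We do not decide the boundary case $D=D^*$, the case of unrestricted delays with $\chi=\chi^*$, or the optimality of $D^*$ for $\epsilon_n=1/(n+1)$. When the inequality in (C3) is strict, Corollary 3.1 and Theorem 3.2 determine the critical order of the delay, but their constants differ by the factor $\hat c/c$.
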